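\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Tol}{Tol}
\DeclareMathOperator{\Len}{Len}
\DeclareMathOperator{\Maj}{Maj}

\title{A Sharp Accuracy Threshold for Nested Play\\ in Nonconvex Multiplayer Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies nested play in smooth nonconvex games with a common objective.
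In each round, every player moves to an approximately stationary point of the loss she has just observed.
Hallak bounds the resulting local regret under the hypothesis that the joint action has sublinear path length.
We determine how much inaccuracy the players must be allowed if this hypothesis is dropped.
For $K\ge3$ players and $T$ rounds there is a threshold of order $\sqrt{KT}$ on the sum of the tolerances.
Above it, the minimax local regret is $\Theta(\sqrt{KT})$.
Below it, the minimax local regret is $\Theta(\sqrt K\,T)$, the largest order possible.
The lower bound holds for every inner solver and every adaptive allocation of the tolerances, even if the players randomize, pool their observations, and see their losses in full.
For two players, a constant total tolerance already gives the optimal regret $\Theta(\sqrt T)$.
In the hard instance, a common objective imitates a game with conflicting interests, and a map without approximate fixed points prevents the players from balancing near an unstable equilibrium.
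\end{abstract}

\noindent\textbf{Keywords:} nonconvex games, local regret, best response, proximal-gradient, lower bounds

\section{Introduction}

\subsection{The Multiplayer Composite Model}

We consider the game of \cite[Section~4]{Hal26}.
Player $i\in[K]$ chooses $x^i$ in a nonempty compact convex set $\C^i\subset\R^{n_i}$, and the joint objective is
\[
F(x)=H(x^1,\dots,x^K)+\sum_{i=1}^K g^i(x^i),
\qquad x\in\C:=\C^1\times\dots\times\C^K .
\]
In round $t\in[T]$ a profile $x_t$ is played, and player $i$ then observes her smooth loss $H(\cdot,x_t^{-i})$.
We call this function her \emph{slice} at $x_t$.
To fix the units, we call a game \emph{normalized} if the following conditions hold.
\begin{itemize}
\item Each $g^i$ is the sum of the indicator of $\C^i$ and a finite convex function $g^i_0$.
The function $\sum_i g_0^i(x^i)$ is $1$-Lipschitz on $\C$, and $\C$ has diameter at most $6$.
\item On $\C$, the gradient $\nabla H$ is $1$-Lipschitz and $|H|,|F|,\|\nabla H\|\le1$.
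\end{itemize}
With the stepsize $\eta=1$, the proximal-gradient residual of player $i$, the total local regret, and the path length are
\begin{gather*}
r^i(x):=\bigl\|x^i-\prox_{g^i}\bigl(x^i-\nabla_iH(x)\bigr)\bigr\|,\\
\Reg(T):=\sum_{t=1}^T\sum_{i=1}^Kr^i(x_t),
\qquad
\Len(T):=\sum_{t=1}^{T-1}\|x_{t+1}-x_t\|.
\end{gather*}

\paragraph{Nested play.}
In the nested method \cite[Algorithm~1]{Hal26}, a player takes proximal-gradient steps on her latest slice, starting from her current action, until the residual is within a tolerance.
She plays the result in the next round.
If the tolerances sum to $O(T^\alpha)$ \emph{and} $\Len(T)=O(T^\alpha)$, then each player has local regret $O(T^\alpha)$, which yields approximate first-order Nash equilibria \cite[Theorem~3.1 and Corollary~4.1]{Hal26}.

The second hypothesis concerns the trajectory that the players themselves produce.
They have some control over it, because the regret analysis uses only the stopping test of the inner loop.
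They could choose among stationary points, save their tolerance for critical rounds, or use it to steer.
We ask whether some such implementation makes the hypothesis unnecessary.

\subsection{Contribution and Main Results}

The answer depends on the number of players and on the total tolerance.
\begin{itemize}
\item \textbf{An impossibility result for every implementation.}
For $K\ge3$ we construct a random game in which, with high probability, every method satisfies
\[
\Reg(T)+\sqrt T\cdot(\text{total tolerance})\;\ge\;c\sqrt K\,T
\]
(Theorem~\ref{thm:main}).
For each $\alpha<1/2$, the accuracy assumption of \cite{Hal26} therefore \emph{forces} linear regret and linear path length in this game.

\item \textbf{A sharp threshold.}
A total tolerance of $4\sqrt{KT}$ suffices for regret $2\sqrt{KT}$, and no larger tolerance improves the order of this bound.
Changing the tolerance by a constant factor thus changes the minimax regret by a factor of order $\sqrt T$ (Corollary~\ref{cor:threshold}).

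\item \textbf{Two players versus three.}
With two players, the nested method with one skipped update attains the optimal regret order using total tolerance at most $6$.
\end{itemize}
The upper bounds are short consequences of classical descent arguments.
The contribution is the lower bound.

\subsection{Related Work}

\paragraph{Local regret and oracle lower bounds.}
Local regret was introduced for window-averaged losses in \cite{HSZ17} and extended to composite problems in \cite{HMC21}.
Lower bounds for instantaneous losses, with one oracle call per round and an external adversary, appear in \cite{GZL24}.
For a fixed smooth function, finding an $\epsilon$-stationary point takes $\Omega(\epsilon^{-2})$ queries \cite{CDHS20}.
Our clock in Section~\ref{sec:clock} modifies the chain of \cite{CDHS20}, and we hide it by a random rotation as in \cite{WS16,CDHS20}.
These techniques alone give regret of order $\sqrt T$, not $T$.

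\paragraph{Failure of particular dynamics.}
Simultaneous exact response is the Jacobi method, which can diverge on positive definite quadratics unless it is damped; see \cite{BT89}.
Cyclic exact minimization can fail with three blocks \cite{Pow73}, while with two blocks its limit points are stationary \cite{GS00}.
Exponential lower bounds for follow-the-regularized-leader in potential games were proved in \cite{APPS26}.
All of these results concern specified update rules.
The impossibility theorem of \cite{HM03} covers a broad class of dynamics, but it concerns general-sum games and uncoupled rules.
Moreover, instability alone does not rule out steering, since a known unstable orbit can be maintained by very small perturbations \cite{OGY90}.

\paragraph{Ideas used in the construction.}
Lipschitz self-maps of the Hilbert ball without approximate fixed points are due to \cite{BS83,LS85}.
Related path constructions give lower bounds for Brouwer fixed points \cite{HPV89,Rub16}.
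Lemma~\ref{lem:field} is a smooth variant that borrows the backward and forward layers of \cite{HPV89}.
We also use the energy function for parallel updates with symmetric interactions \cite{GO80,MW89}, and a positivity argument in the style of frequency-domain instability criteria \cite{BL67}.

\paragraph{Positioning of the present work.}
We know of no earlier lower bound on the cumulative inaccuracy needed to stabilize simultaneous responses in a potential game.
Ours places no restriction on memory, computation, or communication.

\subsection{Mathematical Preliminaries and Notation}

Norms are Euclidean, and derivatives are measured in operator norm.
The $j$th coordinate of $q$ is $q[j]$, the standard basis is $e_1,e_2,\dots$, and $\Pi$ denotes projection.
The constants in $O(\cdot)$ are absolute unless stated otherwise.
We fix a nonincreasing $C^\infty$ function $\theta$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, and put $\psi:=1-\theta$.
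Besides nonexpansivity of the proximal operator, we use the following facts.

\begin{lemma}[Standard facts {\cite[Lemma~10.4, Theorem~10.9]{B17}, \cite[Lemma~2.2]{Ball97}}]
\label{lem:facts}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $g$ be proper, closed and convex, and let $\nabla f$ be $1$-Lipschitz on its domain.
Then $x^+=\prox_g(x-\nabla f(x))$ satisfies $(f+g)(x^+)\le(f+g)(x)-\frac12\|x^+-x\|^2$.
\item For $x$ in a closed convex set, any $v$, and $L\ge1$, we have $\|x-\Pi(x-v/L)\|\ge\frac1L\|x-\Pi(x-v)\|$.
\item If $u$ is uniform on the unit sphere of an $n$-dimensional subspace and $\|b\|\le1$, then $\Pr(|\langle u,b\rangle|>s)\le2e^{-ns^2/2}$ for $s>0$.
\end{enumerate}
\end{lemma}

In a normalized game $F$ is $2$-Lipschitz on $\C$.
Part (a), applied to the joint variable, therefore gives
\begin{equation}\label{eq:trivial}
\sum_i r^i(x)^2\le16,\qquad\text{and hence}\qquad\sum_ir^i(x)\le4\sqrt K .
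\end{equation}

\section{The Accuracy Budget}

To cover all implementations at once, we allow arbitrary play and record the tolerance that it uses.

\begin{definition}[Protocols and their total tolerance]
A \emph{protocol} knows $T$ and $g^1,\dots,g^K$.
It chooses $x_t\in\C$ as a measurable function of a random seed and of all players' slices at $x_1,\dots,x_{t-1}$.
Its tolerance in round $t$ and its total tolerance are
\[
\delta_t:=\sum_{i=1}^Kr^i\bigl(x_{t+1}^i,x_t^{-i}\bigr),
\qquad
\Tol(T):=\sum_{t=1}^{T-1}\delta_t .
\]
\end{definition}

Nested play under \cite[Assumption~2]{Hal26} is a protocol with $\Tol(T)=O(KT^\alpha)$, whatever inner solver is used.
By nonexpansivity, $r^i(x_{t+1})\le r^i(x^i_{t+1},x_t^{-i})+\|x_{t+1}-x_t\|$.
Thus the argument of \cite{Hal26} gives, for every protocol,
\begin{equation}\label{eq:hallak}
\Reg(T)\le4\sqrt K+\Tol(T)+K\Len(T).
\end{equation}
Our main result shows that making the middle term too small makes the last term linear.

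\begin{theorem}[Accurate responses force linear regret]\label{thm:main}
There are absolute constants $c,T_0>0$ with the following property.
For all $K\ge3$ and $T\ge T_0$ there is a distribution over normalized $K$-player games such that every protocol satisfies, with probability at least $1-1/T$,
\begin{align}
\Reg(T)+\sqrt T\,\Tol(T)&\ge c\sqrt K\,T,\label{eq:main}\\
\min_{t\in[T]}\sum_{i=1}^Kr^i(x_t)&\ge c\sqrt{K/T}.\label{eq:floor}
\end{align}
In these games $H$ is $C^\infty$, each $g^i$ is the indicator of a fixed set, and $n_i=O(T\log(KT))$.
For $K=2$ the statement holds with \eqref{eq:floor} alone.
\end{theorem}

The proof occupies Sections~\ref{sec:game} and~\ref{sec:proof}.
Let $\mathcal R_K(T,\tau)$ be the minimax expected regret over normalized games, among protocols with $\mathbb E\Tol(T)\le\tau$ in every such game.

\begin{corollary}[The threshold]\label{cor:threshold}
For $T\ge T_0$ and $K\ge3$, with absolute constants,
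\[
\mathcal R_K(T,\tau)=
\begin{cases}
\Theta(\sqrt K\,T),&0\le\tau\le\frac c4\sqrt{KT},\\[2pt]
\Theta(\sqrt{KT}),&\tau\ge4\sqrt{KT}.
\end{cases}
\]
In contrast, $\mathcal R_2(T,\tau)=\Theta(\sqrt T)$ for every $\tau\ge6$.
\end{corollary}

\begin{proof}
Taking expectations in \eqref{eq:main} gives $\mathcal R_K(T,\tau)\ge\frac c2\sqrt KT-\sqrt T\tau$.
Exact best responses use no tolerance and have regret at most $4\sqrt KT$ by \eqref{eq:trivial}.
The other lower bounds follow from \eqref{eq:floor}, and the other upper bounds are Theorems~\ref{thm:single} and~\ref{thm:two}.
\end{proof}

\begin{corollary}[The path-length hypothesis cannot be secured]
Fix $K\ge3$ and $\alpha<1/2$.
In the game of Theorem~\ref{thm:main}, for all large $T$, every protocol with $\Tol(T)=O(T^\alpha)$ has $\Reg(T)=\Omega(T)$ and $\Len(T)=\Omega(T/\sqrt K)$ with probability at least $1-1/T$.
\end{corollary}

\begin{proof}
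Combine \eqref{eq:main} and \eqref{eq:hallak}.
\end{proof}

\section{Methods and Guarantees}

\subsection{Single-Call Play}

Suppose that every player takes one proximal-gradient step per round, as in \cite[Algorithm~2]{Hal26}.

\begin{theorem}[Regret and tolerance of single-call play]\label{thm:single}
In every normalized game, single-call play satisfies $\Reg(T)\le2\sqrt{KT}$ and $\Tol(T)\le4\sqrt{KT}$.
\end{theorem}

\begin{proof}
The joint update is a proximal-gradient step on $F$.
Lemma~\ref{lem:facts}(a) and $|F|\le1$ give $\sum_{t=1}^T\|x_{t+1}-x_t\|^2\le4$.
Since $r^i(x_t)=\|x^i_{t+1}-x_t^i\|$, the regret bound follows from the Cauchy--Schwarz inequality.
The map $y\mapsto\prox_{g^i}(y-\nabla_iH(y,x_t^{-i}))$ is $2$-Lipschitz and sends $x_t^i$ to $x_{t+1}^i$.
Hence $r^i(x^i_{t+1},x_t^{-i})\le2r^i(x_t)$.
\end{proof}

\begin{remark}[Why Jacobi divergence is not enough]
If $H$ is strongly convex with a fixed modulus, the steps above decay geometrically.
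Both regret and tolerance are then bounded independently of $T$.
The classical divergent quadratics are therefore stabilized by a constant budget.
\end{remark}

\subsection{Nested Play with Two Players}

\begin{theorem}[One skipped update suffices]\label{thm:two}
Let $K=2$, and let both players use the nested method with tolerance $1/T$, except that $x_2^2=x_1^2$.
Then $\Tol(T)\le6$ and $\Reg(T)\le2\sqrt T+6$ in every normalized game.
\end{theorem}

\begin{proof}
Call player~1 active in odd rounds and player~2 active in even rounds.
By induction, only the active player moves.
Indeed, for $t\ge2$ the inactive player sees the same slice as in round $t-1$, and her action already passes the stopping test.
Her residual is thus at most $1/T$ for $t\ge2$, and it is at most $4$ for $t=1$ by \eqref{eq:trivial}.

If the active player has residual $s_t>1/T$, her inner loop lowers $F$ by at least $s_t^2/2$.
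These values of $s_t^2$ sum to at most $4$, so $\sum_ts_t\le1+2\sqrt T$.
This proves the regret bound.
The skipped update uses tolerance at most $4$, and each other update uses at most $1/T$.
\end{proof}

\section{The Hard Game}\label{sec:game}

We now take $K=3$.
Player $i$ controls three blocks $x^i=(z^i,a^{i,1},a^{i,2})$, each in the unit ball of $\R^d$, where $d\ge2T+2$.
We write $a^i=(a^{i,1},a^{i,2})$ and $x=(z,a)$.

The variables $z$ form a \emph{clock}, a long shallow descent along which at most one player is nearly stationary at any profile.
An accurate response by player~1 is therefore evaluated in a different region from an accurate response by another player.
This lets us add a term to the common objective that only player~1 feels.
The variables $a$ form an \emph{amplifier}, a strongly convex quadratic whose minimizer is unstable under simultaneous responses.
The added term pushes the amplifier with a force that the players can neither switch off nor balance.

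\subsection{The Clock}\label{sec:clock}

Let $\Maj(s_1,s_2,s_3)=s_1s_2+s_1s_3+s_2s_3-2s_1s_2s_3$.
On $[0,1]^3$ this function is nondecreasing in each argument.
It equals $1$ if two arguments are $1$, and $0$ if two are $0$.
Put $\Phi(s)=2\pi+4\arctan s>0$, $\mu_0=1$, and $\mu_j(z)=\Maj(\psi(z^1[j]),\psi(z^2[j]),\psi(z^3[j]))$ for $j\ge1$.
For $0\le k\le d-2$ define
\[
h_k(z):=\tfrac12\|z\|^2-\sum_{j=1}^{k+1}\mu_{j-1}(z)\sum_{i=1}^3\Phi(z^i[j]),
\qquad z\in(\R^d)^3 .
\]

\begin{lemma}[At most one player is stationary]\label{lem:clock}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The second and third derivatives of $h_k$ are $O(1)$.
Moreover, $|h_k(z)-\frac12\|z\|^2|=O(k+1)$ and $\|\nabla h_k(z)-z\|=O(\sqrt{k+1})$.
\item If $z^i[k+1]<1$ for all $i$, then $\|\nabla_ih_k(z)\|\ge1$ for at least two players $i$.
\item If $k'\le k$ and two players have $z^i[j]<1/2$ for all $j>k'$, then $h_k=h_{k'}$ near $z$.
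\end{enumerate}
\end{lemma}

\begin{proof}
Each summand depends on at most six scalar variables, and it is bounded together with its first three derivatives.
Each variable occurs in at most two summands.
With the Cauchy--Schwarz inequality, this gives (a).

For (b), let $j\le k+1$ be the first index at which at most one player has $z^i[j]\ge1$.
Then $\mu_{j-1}=1$, and at least two players have $s:=z^i[j]<1$.
For each of them, monotonicity of $\mu_j$ and positivity of $\Phi$ give $\partial h_k/\partial z^i[j]\le s-\Phi'(s)$.
This is at most $-1$, because $\Phi'>0$ everywhere and $\Phi'\ge2$ on $[-1,1]$.

For (c), every $\mu_j$ with $j>k'$ vanishes near $z$.
\end{proof}

\subsection{An Outward Field with Hidden Zeros}

A continuous vector field on $\R^d$ that points outward on a large sphere has a zero.
The next lemma places all approximate zeros at points that have a large coordinate of high index.

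\begin{lemma}[Outward field]\label{lem:field}
There are absolute constants $c_0,C_0>0$ and $C^\infty$ maps $\nu_k:\R^d\to\R^d$, $0\le k\le d-2$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\|\nu_k(q)\|\le1$ and $\langle\nu_k(q),q\rangle\ge-C_0$ for all $q$, and the first two derivatives of $\nu_k$ are $O(1)$.
\item $\nu_k$ commutes with every orthogonal map that fixes $e_1,\dots,e_{k+2}$.
\item If $k'\le k$ and $|q[j]|\le1/3$ for all $j>k'$, then $\nu_k(q)=\nu_{k'}(q)$ and $\|\nu_k(q)\|\ge c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: A map on $\ell_2$.}
For $q\ne0$, with $q[0]:=0$, set
\[
w_j(q):=\psi\Bigl(\frac{q[j-1]^2+q[j]^2+q[j+1]^2}{\|q\|^2}\Bigr),
\qquad
\hat q[j]:=w_j(q)\max\{q[j],0\}\qquad(j\ge1).
\]
Fix nonnegative $C^\infty$ functions on $[0,\infty)$ as follows:
\begin{itemize}[nosep]
\item $\sigma_0=4$ on $[0,3]$ and $\sigma_0=0$ on $[4,\infty)$;
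\item $\sigma=2$ on $[3,5]$ and $\sigma=0$ outside $(2,6)$;
\item $\sigma_-$ is positive exactly on $(1,5)$, and $\sigma_+$ exactly on $(5,6)$.
\end{itemize}
Let $Se_j=e_{j+1}$ be the shift.
With all four coefficients evaluated at $\|q\|$, define
\[
G(q):=\sigma_0e_1+\sigma_-S^*\hat q+\sigma\hat q+\sigma_+S\hat q .
\]
Thus $G=4e_1$ on the unit ball, $G=0$ for $\|q\|\ge6$, and $G$ is bounded.
On $1/2\le\|q\|\le7$, the ratios defining the $w_j$ have uniformly bounded first and second derivatives, and they sum to at most $3$.
Near any such point, all but at most seven of the $w_j$ therefore vanish identically.
In particular, $G$ is Lipschitz.

\smallskip\noindent\textbf{Step 2: There is no fixed point.}
If $w_j(q)>0$, the window $\{j-1,j,j+1\}$ carries more than half of $\|q\|^2$.
Any two such windows share an index in the support of $q$.
Hence $G(q)$ is supported on the union of $\{1\}$ and a set of five consecutive indices.

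Suppose that $q=G(q)$.
Then $q$ is nonnegative and finitely supported, and $1<\|q\|<6$.
Let $i$ and $l$ be the first and last indices of its support.

If $5<\|q\|<6$, then $\sigma_0=\sigma_-=0$, and coordinate $i$ gives $\sigma w_i=1$.
Since $q[i-1]=0$, we have $w_{i+1}\ge w_i$.
Coordinate $i+1$ now gives $q[i+1]\ge q[i+1]+\sigma_+w_iq[i]$, a contradiction.

If $\|q\|=5$, then $q=2\hat q$, so $w_j=1/2$ throughout the support.
The windows at $i$ and $l$ share a support index $j$.
The window at $j$ then contains the whole support, so $w_j=1$, a contradiction.

If $1<\|q\|<5$, then $\sigma_+=0<\sigma_-$.
For $l\ge2$, coordinate $l$ gives $\sigma w_l=1$.
As $w_{l-1}\ge w_l$, coordinate $l-1$ gives the contradiction $q[l-1]\ge q[l-1]+\sigma_-w_lq[l]$.
For $l=1$ we obtain $\|q\|=\sigma_0+\sigma\|q\|$.
The right-hand side is at least $4$ if $\|q\|\le3$ and at least $2\|q\|$ otherwise, so this is also impossible.

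\smallskip\noindent\textbf{Step 3: There are no approximate fixed points.}
Suppose that $\|q_n-G(q_n)\|\to0$.
Since $G$ is Lipschitz, the bounded sequence $p_n=G(q_n)$ also satisfies $\|p_n-G(p_n)\|\to0$.
Each $p_n$ is supported on $\{1\}\cup I_n$, where $I_n$ consists of five consecutive indices.
If $\min I_n>5$, translate that part of $p_n$ to $\{5,\dots,9\}$.
This preserves $\|p_n\|$ and the weights on the support.
It leaves the part of $p_n-G(p_n)$ on $\{1,2\}$ unchanged and translates the rest within $\{4,5,\dots\}$, so it preserves $\|p_n-G(p_n)\|$.
We may therefore assume that all $p_n$ lie in $\R^9$.
Any limit point is then a fixed point, contrary to Step~2.
Hence $\inf_q\|q-G(q)\|>0$.

\smallskip\noindent\textbf{Step 4: Smoothing and truncation.}
Replace $\max\{s,0\}$ by $(s+\sqrt{s^2+\omega^2})/2$ in the definition of $\hat q$.
At most three weights are nonzero, so $G$ changes uniformly by $O(\omega)$.
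Fix $\omega>0$ so small that the infimum in Step~3 remains positive.

Let $G_k$ be the smoothed map with $\hat q[j]$ set to zero for $j>k+1$.
Its values lie in $\R^{k+2}$ and depend only on $q[1],\dots,q[k+2]$ and $\|q\|$.
By Step~1, $G_k$ and its first two derivatives are $O(1)$.
On $\R^d$ define
\[
\nu_k(q):=\frac{q-G_k(q)}{\sqrt{1+\|q-G_k(q)\|^2}} .
\]
Then $\langle\nu_k(q),q\rangle\ge\langle\nu_k(q),G_k(q)\rangle\ge-\|G_k(q)\|$, and (a) and (b) follow.
Under the hypothesis of (c), either $\|q\|\le1$ or $w_j(q)=0$ for all $j>k'+1$.
In both cases $G_k(q)$ and $G_{k'}(q)$ equal the value of the untruncated smoothed map.
This proves (c).
\end{proof}

\subsection{The Amplifier}

Let $\lambda_1=1.6$ and $\lambda_2=1.8$.
For $l=1,2$, put $c_l=\lambda_l-0.9$ and $b_l=\sqrt{0.45\lambda_l}$.
Define a symmetric operator $J$ by letting it act on $(a^{1,l},a^{2,l},a^{3,l})$ as
\[
-\begin{pmatrix}0&b_l&b_l\\ b_l&0&c_l\\ b_l&c_l&0\end{pmatrix}\otimes I_d .
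\]
The eigenvalues of this block are $c_l$, $0.9$ and $-\lambda_l$.
Thus $J$ has spectrum $\{0.7,\,0.9,\,-1.6,\,-1.8\}$.
Let $\mathcal A$ be the product of the six unit balls, and set $Q(a)=\frac12\|a\|^2-\frac12\langle a,Ja\rangle$.
Simultaneous best response in the game $Q$ is the map $a\mapsto\Pi Ja$ on $\mathcal A$.

\begin{lemma}[Instability of the amplifier]\label{lem:amp}
Every $a\in\mathcal A$ satisfies $\|a-\Pi Ja\|\ge\|a\|/19$.
Moreover, there is an $O(1)$-Lipschitz function $\mathcal L$ on $\mathcal A$ such that
\begin{equation}\label{eq:lyap}
\mathcal L(\Pi Ja)\le\mathcal L(a)-\tfrac1{10}\|a\|\,\mathbf 1\{\|a\|\le1/24\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $a'=\Pi Ja$.
Since $0\in\mathcal A$, the projection inequality gives
\[
\|a'\|^2\le\langle Ja,a'\rangle\le0.9\|a'\|^2+1.8\|a-a'\|\,\|a'\|.
\]
Thus $\|a'\|\le18\|a-a'\|$, which proves the first claim.

Let $E(a,y)=\frac12\|a\|^2+\frac12\|y\|^2-\langle Ja,y\rangle$ and $\Lambda(a)=\min_{y\in\mathcal A}E(a,y)=E(a,a')$.
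The function $\Lambda$ is $O(1)$-Lipschitz, and symmetry of $E$ gives $\Lambda(a')\le E(a',a)=\Lambda(a)$.
If $\|a\|\le1/4$, both $Ja$ and $J^2a$ lie in $\mathcal A$, and
\[
\Lambda(a)-\Lambda(a')=\tfrac12\|(I-J^2)a\|^2\ge\|a\|^2/60 .
\]
Let $a_{\rm s}$ and $a_{\rm u}$ be the components of $a$ for the positive and the negative eigenvalues of $J$.
The function $\Gamma(a)=\theta(6\|a\|)(\|a_{\rm s}\|-\|a_{\rm u}\|)$ is $O(1)$-Lipschitz, and $|\Gamma|\le1/6$.
There are three cases.
\begin{itemize}[nosep]
\item If $\|a\|\le1/24$, the cutoff equals $1$ at $a$ and at $a'=Ja$. Hence $\Gamma(a)-\Gamma(a')\ge0.1\|a_{\rm s}\|+0.6\|a_{\rm u}\|\ge\|a\|/10$.
\item If $\|a\|\ge1/4$, then $\|a'\|\ge\min\{1,\|Ja\|\}\ge1/6$. Hence $\Gamma(a)=\Gamma(a')=0$.
\item Otherwise $\Gamma(a)-\Gamma(a')\ge-1/3$, while $\Lambda(a)-\Lambda(a')\ge1/34560$.
\end{itemize}
Therefore $\mathcal L=\Gamma+12000\Lambda$ satisfies \eqref{eq:lyap}.
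\end{proof}

\subsection{Assembling the Game}

Let $m\ge3$ be an integer, to be fixed as an absolute constant in Lemma~\ref{lem:core}.
Until then, the constants in $O(\cdot)$ do not depend on $m$.
Put $\rho=1/(240m)$ and
\begin{gather*}
A(a):=\frac{a^{1,1}}{2b_1}+\frac{a^{1,2}}{2b_2},
\qquad
B(a):=13.5\,(a^{2,2}+a^{3,2})-12.5\,(a^{2,1}+a^{3,1}),\\
\phi_k(a):=-\theta\Bigl(\frac{\|a^1\|}{m^2}\Bigr)\,\theta\Bigl(\frac{\|a^2-a^3\|}{\rho}\Bigr)\,\bigl\langle A(a),\nu_k(mB(a))\bigr\rangle,
\qquad
\chi_k(z):=\theta\bigl(\|\nabla_1h_k(z)\|\bigr).
\end{gather*}
By Lemmas~\ref{lem:clock}(a) and~\ref{lem:field}(a), the functions $\phi_k,\chi_k$ and their first two derivatives are bounded by some $C_m\ge1$ that depends only on $m$.
Since $\|A(a)\|\le\|a^1\|$ and $B$ does not involve $a^1$, we also have a bound independent of $m$:
\begin{equation}\label{eq:C1}
\|\nabla_1\phi_k\|\le C_1:=1+\sup|\theta'|.
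\end{equation}
Set $\gamma=\gamma_0/\sqrt T$.
Here $\gamma_0\in(0,1]$ is an absolute constant such that $\gamma\|\nabla h_{2T}(z)-z\|\le1/2$ for all $z$.
Set $\eps=\gamma/(4C_m)$, and for $0\le k\le2T$ define
\begin{equation}\label{eq:game}
H_k(z,a):=\gamma^2h_k(z/\gamma)+Q(a)+W_k(z,a),
\qquad
W_k(z,a):=\eps^2\chi_k(z/\gamma)\,\phi_k(a/\eps).
\end{equation}
The choice of $\eps$ gives
\begin{equation}\label{eq:W}
\|\nabla_zW_k\|\le\gamma/4,\qquad\|\nabla_aW_k\|\le\gamma/4 .
\end{equation}
On $\C$, the function $H_{2T}$ and its first two derivatives are bounded by some $L\ge1$ that depends only on $m$.
The hard instance will be a random rotation of the normalized game $H_{2T}/L$.

\begin{definition}[Depth]
A profile has \emph{depth at most $k$} if, in each of its nine blocks, all coordinates with index $j>k$ have absolute value at most $\rho\eps$.
\end{definition}

\begin{lemma}[One round reveals two directions]\label{lem:slices}
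The function $H_k$ is invariant when an orthogonal map fixing $e_1,\dots,e_{k+2}$ is applied to all blocks.
If $x$ has depth at most $k\le2T$, then $H_{2T}$ and $H_k$ have the same slices at $x$.
\end{lemma}

\begin{proof}
Invariance follows from the definitions and Lemma~\ref{lem:field}(b).
Let $(z,a)$ differ from $x$ in the action of one player.
The other two players have $|z^i[j]|/\gamma<1/2$ for $j>k$.
By Lemma~\ref{lem:clock}(c), $h_{2T}$ and $\chi_{2T}$ agree with $h_k$ and $\chi_k$ at $z/\gamma$.

Put $\bar a=a/\eps$.
If $\|\bar a^2-\bar a^3\|\ge\rho$, then $\phi_{2T}(\bar a)=\phi_k(\bar a)=0$.
Otherwise, we use the fact that one of players~2 and~3 has kept her action.
Her coordinates of $\bar a$ with $j>k$ are at most $\rho$ in absolute value, and those of the other are at most $2\rho$.
Thus $|mB(\bar a)[j]|\le78m\rho\le1/3$ for $j>k$, and Lemma~\ref{lem:field}(c) applies.
\end{proof}

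\section{Proof of the Lower Bound}\label{sec:proof}

\subsection{Play at Bounded Depth}

In this subsection, $r^i$, $\delta_t$, $\Reg$ and $\Tol$ are computed for $H_{2T}$ itself, before division by $L$.
We drop the subscript $2T$.

\begin{lemma}[Only player 1 feels the coupling]\label{lem:response}
Let $x_1,\dots,x_T\in\C$ have depth at most $2T$.
\begin{enumerate}[label=(\alph*)]
\item At least two players have $r^i(x_t)\ge3\gamma/4$. Also, $\sum_ir^i(x_t)\ge\|a_t\|/19-\gamma/4$.
\item $\|a^1_{t+1}-\Pi(Ja_t)^1\|\le\delta_t+C_1\eps$, and $\|a^i_{t+1}-\Pi(Ja_t)^i\|\le2\delta_t$ for $i=2,3$.
\item If $\delta_t\le\gamma/4$, then
$\bigl\|a^1_{t+1}-\Pi\bigl((Ja_t)^1-\eps\nabla_1\phi(a^1_{t+1}/\eps,\,a_t^{-1}/\eps)\bigr)\bigr\|\le\delta_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
At every feasible profile, $\|z^i-\nabla_{z^i}H\|\le1/2+\gamma/4<1$.
The projection is thus inactive in the clock block.
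Looking at the clock and amplifier blocks separately, we obtain
\begin{align}
r^i(z,a)&\ge\gamma\bigl(\|\nabla_ih(z/\gamma)\|-1/4\bigr),\label{eq:rz}\\
r^i(z,a)&\ge\bigl\|a^i-\Pi\bigl((Ja)^i-\nabla_{a^i}W(z,a)\bigr)\bigr\|.\label{eq:ra}
\end{align}
Part (a) follows from Lemma~\ref{lem:clock}(b), Lemma~\ref{lem:amp} and \eqref{eq:W}.

Now consider the profile $(x^i_{t+1},x_t^{-i})$, which also has depth at most $2T$.
There $(Ja)^i=(Ja_t)^i$, because the diagonal blocks of $J$ vanish.
Suppose that $\delta_t\le\gamma/4$.
By \eqref{eq:rz}, $\|\nabla_ih\|\le1/2$ at this profile.
For $i=1$ this means $\chi=1$, and \eqref{eq:ra} gives (c).
For $i=2,3$, Lemma~\ref{lem:clock}(b) forces $\|\nabla_1h\|\ge1$, so $\chi=0$ and $\nabla_{a^i}W=0$.
If instead $\delta_t>\gamma/4$, then $\|\nabla_{a^i}W\|\le\delta_t$ by \eqref{eq:W}.
In both cases \eqref{eq:ra} gives (b) for $i=2,3$.
For $i=1$, use \eqref{eq:ra} and \eqref{eq:C1}.
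\end{proof}

The next lemma is deterministic and applies to every sequence of bounded depth.
In particular, it covers protocols that return to profiles they have already explored.

\begin{lemma}[Bounded depth forces regret or inaccuracy]\label{lem:core}
There are absolute constants $m$, $c'>0$ and $T_0$ such that, for $T\ge T_0$, every sequence $x_1,\dots,x_T\in\C$ of depth at most $2T$ satisfies
$\Reg(T)+\sqrt T\,\Tol(T)\ge c'T$.
\end{lemma}

\begin{proof}
Call round $t$ \emph{calm} if $\|a_t\|\le1/24$, and put $\zeta=\rho/(700(m+2))$.
Recall that $\eps T=\gamma_0\sqrt T/(4C_m)$.
Take $T$ so large, depending on $m$, that $\zeta\eps T\ge30$, $T\ge2m+4$ and $\gamma/4\le1/456-1/500$.
By Lemma~\ref{lem:response}(a), a round that is not calm has regret at least $1/500$.
It therefore suffices to find an absolute $m$ for which the following is impossible:
\begin{equation}\label{eq:suppose}
\text{at most $\zeta T$ rounds are not calm},
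\qquad\text{and}\qquad
\Tol(T)\le\zeta\eps T .
\end{equation}
Assume \eqref{eq:suppose}.

\smallskip\noindent\textbf{Step 1: Calm rounds have amplitude $O(\eps)$ on average.}
Let $n_t=\|a_t\|/\eps$ in calm rounds, and $n_t=0$ otherwise.
Lemma~\ref{lem:response}(b) gives $\|a_{t+1}-\Pi Ja_t\|\le5\delta_t+C_1\eps$.
By \eqref{eq:lyap},
\[
\tfrac1{10}\eps n_t\le\mathcal L(a_t)-\mathcal L(a_{t+1})+O(\delta_t+\eps).
\]
The oscillation of $\mathcal L$ is $O(1)$, and both $1$ and $\Tol(T)$ are at most $\eps T$.
Summing therefore gives
\begin{equation}\label{eq:n}
\sum_{t<T}n_t\le C_2T,
\end{equation}
with $C_2$ independent of $m$.

Next let $D_t=\|a^2_t-a_t^3\|$.
We have $(Ja)^{2,l}-(Ja)^{3,l}=c_l(a^{2,l}-a^{3,l})$, so Lemma~\ref{lem:response}(b) gives $D_{t+1}\le0.9D_t+4\delta_t$.
As $D_1\le3$,
\begin{equation}\label{eq:D}
\sum_{t<T}(D_t+\delta_t)\le30+41\Tol(T)\le42\zeta\eps T .
\end{equation}

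\smallskip\noindent\textbf{Step 2: Selecting a window.}
Choose $s$ uniformly from $\{1,\dots,T-m-2\}$, a set of size at least $T/2$, and let $I=\{s,\dots,s+m+1\}$.
Consider the following conditions:
\begin{enumerate}[label=(\roman*),nosep]
\item every round in $I$ is calm;
\item $\sum_{t\in I}n_t\le8C_2(m+2)$;
\item $n_s+n_{s+1}+n_{s+2}+n_{s+m}+n_{s+m+1}\le40C_2$;
\item $\sum_{t\in I}(D_t+\delta_t)\le\rho\eps/2$.
\end{enumerate}
By Markov's inequality and \eqref{eq:suppose}--\eqref{eq:D}, they fail with probabilities at most $2(m+2)\zeta$, $1/4$, $1/4$ and $168(m+2)\zeta/\rho=0.24$, respectively.
These numbers sum to less than $1$.
Fix $s$ for which all four conditions hold.

\smallskip\noindent\textbf{Step 3: A linear recurrence in the window.}
Take $m$ large enough that $8C_2(m+2)\le m^2/2$.
For $t\in I$ write
\[
\bar a_t=a_t/\eps,\qquad
y^l_t=\bar a_t^{2,l}+\bar a_t^{3,l},\qquad
q_t=B(\bar a_t)=13.5y^2_t-12.5y_t^1,\qquad
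p_t=\nu(mq_t).
\]
Let $t,t+1\in I$.
By (ii) and (iv), both cutoffs in $\phi$ equal $1$ and have zero derivative at $(\bar a^1_{t+1},\bar a_t^{-1})$.
Also $\delta_t\le\rho\eps/2\le\gamma/4$.
By (i) and \eqref{eq:W}, the projections in Lemma~\ref{lem:response}(b,c) are inactive.
That lemma gives, for $l=1,2$,
\[
\bar a^{1,l}_{t+1}=-b_ly_t^l+\frac{p_t}{2b_l}+O(\rho),
\qquad
y^l_{t+1}=-2b_l\bar a_t^{1,l}-c_ly_t^l+O(\rho).
\]
Let $\mathsf Z$ denote the forward shift in time.
Eliminating $\bar a^{1,l}$, and using $2b_l^2=0.9\lambda_l$ and $c_l=\lambda_l-0.9$, we get
\[
(\mathsf Z+\lambda_l)(\mathsf Z-0.9)\,y^l_t=-p_t+O(\rho),
\qquad s\le t\le s+m-1 .
\]
The coefficients of $B$ satisfy $13.5(\mathsf Z+\lambda_1)-12.5(\mathsf Z+\lambda_2)=\mathsf Z-0.9$.
Consequently, the sequence
\begin{equation}\label{eq:xi}
\xi_t:=(\mathsf Z+\lambda_1)(\mathsf Z+\lambda_2)q_t+p_t
=q_{t+2}+3.4q_{t+1}+2.88q_t+p_t
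\end{equation}
obeys $\xi_{t+1}=0.9\xi_t+O(\rho)$ for $s\le t\le s+m-2$.
By (iii), $\|\xi_s\|=O(1)$.
With all remaining sums taken over $s\le t\le s+m-1$, we conclude that
\begin{equation}\label{eq:xisum}
\sum\|\xi_t\|^2=O(1+m\rho^2)=O(1).
\end{equation}

\smallskip\noindent\textbf{Step 4: An outward force cannot be balanced.}
Put $Y_t=1.945\|q_t\|^2+1.7\langle q_t,q_{t+1}\rangle+0.5\|q_{t+1}\|^2$.
Expanding both sides verifies the identity
\[
\langle\xi_t-p_t,q_t\rangle
=0.435\|q_t\|^2+\tfrac12\|q_{t+2}+1.7q_{t+1}+q_t\|^2+Y_t-Y_{t+1}.
\]
Lemma~\ref{lem:field}(a) gives $-\langle p_t,q_t\rangle\le C_0/m$, and (iii) gives $|Y_s|+|Y_{s+m}|=O(1)$.
We sum the identity over its $m$ values of $t$ and use \eqref{eq:xisum} to obtain
\[
0.435\sum\|q_t\|^2\le O(1)\Bigl(\sum\|q_t\|^2\Bigr)^{1/2}+O(1).
\]
Hence $\sum\|q_t\|^2=O(1)$.
By \eqref{eq:xi}, \eqref{eq:xisum} and (iii), it follows that $\sum\|p_t\|^2\le C_3$, where $C_3$ does not depend on $m$.

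On the other hand, $x_t$ has depth at most $2T$, so $|mq_t[j]|\le52m\rho\le1/3$ for $j>2T$.
Lemma~\ref{lem:field}(c) gives $\sum\|p_t\|^2\ge c_0^2m$.
Any $m>C_3/c_0^2$ that meets the requirement of Step~3 now yields a contradiction.
\end{proof}

From here on $m$ is fixed, so $L$, $\rho$ and $\eps\sqrt T$ are absolute constants.

\subsection{Arbitrary Protocols and Arbitrarily Many Players}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Three players.}
Let $U$ be a Haar-distributed $d\times d$ orthogonal matrix with columns $u_1,\dots,u_d$.
Put $H_{k,U}(x)=H_k(U^\top x)/L$, where $U^\top$ acts on each block.
The game is $H_{2T,U}$, and it is normalized.
By Lemma~\ref{lem:slices}, the function $H_{k,U}$ is determined by $u_1,\dots,u_{k+2}$.

Fix a protocol.
Consider an auxiliary run $\tilde x_1,\dots,\tilde x_T$ with the same seed, in which round $t$ reveals the slices of $H_{2t-2,U}$.
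On histories where the protocol is undefined, let it play $0$.
Then $\tilde x_t$ depends only on the seed and on $u_1,\dots,u_{2t-2}$.
Given these, each later column is uniform on the unit sphere of their orthogonal complement.
Apply Lemma~\ref{lem:facts}(c) and take a union bound over rounds, blocks and columns.
Except with probability
\[
18\,Td\,\exp\bigl(-(d-2T)\rho^2\eps^2/2\bigr),
\]
every $U^\top\tilde x_t$ has depth at most $2t-2$.
For a suitable $d=O(T\log(KT))$, this probability is at most $1/(KT)$.

Outside the exceptional event, Lemma~\ref{lem:slices} and induction on $t$ show that the true and auxiliary runs coincide.
Lemmas~\ref{lem:response}(a) and~\ref{lem:core} then apply to $(U^\top x_t)_{t\le T}$.
Rotation preserves residuals.
By Lemma~\ref{lem:facts}(b), division of the objective by $L$ reduces each residual by a factor of at most $L$.
Thus $\Reg(T)+\sqrt T\Tol(T)\ge c'T/L$, and in every round at least two players have residual at least $3\gamma/(4L)$.

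\smallskip\noindent\textbf{Step 2: Two players.}
Fix the action of player~3 at $0$.
A protocol for the resulting two-player game is a protocol for the three-player game.
By Step~1, in every round one of players~1 and~2 has residual at least $3\gamma/(4L)$.
This gives \eqref{eq:floor}.

\smallskip\noindent\textbf{Step 3: $K$ players.}
Form $N=\lfloor K/3\rfloor$ triples, and give any remaining players singleton action sets.
Let $H^{(1)},\dots,H^{(N)}$ be independent copies of the game in Step~1.
Shrink their action sets by the factor $\sqrt N$ and set
\[
H(x)=\frac1N\sum_{l=1}^NH^{(l)}\bigl(\sqrt N\,x_{(l)}\bigr),
\]
where $x_{(l)}$ is the profile of the $l$th triple.
This game is normalized, and each residual is $N^{-1/2}$ times the corresponding residual in its copy.

Given the other copies, a protocol induces a three-player protocol for copy $l$.
Indeed, the other players' slices depend on that copy only through its current value, which its own slices reveal.
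By a union bound, Step~1 applies to all copies with probability at least $1-1/T$.
Summing over the copies multiplies both bounds by $\sqrt N\ge\sqrt{K/5}$.
This proves \eqref{eq:main} and \eqref{eq:floor}.
\end{proof}

\section{Conclusion}

Against an exogenous loss sequence, smaller tolerances only improve the regret bound of the nested method.
In a game with at least three players, a total tolerance below a constant multiple of $\sqrt{KT}$ forces linear worst-case regret, however the responses are chosen.
Above that order, single-call play is already minimax optimal.
The path-length hypothesis in \cite{Hal26} therefore cannot be removed for $\alpha<1/2$, which is the range in which the nested bound would improve on $\sqrt T$.

Three questions remain.
The hard game depends on the horizon and its dimension grows with $T$, so the threshold in fixed dimension is not determined here.
Our construction does not make the slices convex, and individually convex games may have a lower threshold.
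Finally, Theorem~\ref{thm:single} spends its tolerance adaptively.
We do not know whether a prescribed schedule such as $Ct^{-1/2}$ suffices for three players.

\end{document}
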